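\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Weight Decay-Based Sufficient Dimension Reduction\\ and Its Critical Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural network methods for sufficient dimension reduction find the structural dimension by retraining at several widths of a linear first layer. We study when this search can be dropped. A network with $L$ full-width linear layers is trained once with weight decay $\lambda$, and the dimension is estimated by the exact rank of its first layer, without thresholding. Assume sub-Gaussian predictors and errors, a bounded regression function with a Barron-type link, a fixed separation from lower dimensions, and a width and decay suited to the sample size. As $\lambda\to0$, there is then a critical depth $L^*=\log(1/\lambda)/\log\log(1/\lambda)$. With $(1+\epsilon)L^*$ linear layers, every nearly optimal local minimizer has the correct rank with high probability. With at most $(1-\epsilon)L^*$, there are models, depending on $\lambda$ and with predictor density arbitrarily close to normal, in which every global minimizer overestimates it. For standard normal predictors and the probit activation, one linear layer suffices. With $p$ predictors and $N\ge Cp\lambda^{-8}$ observations, with high probability no stationary point overestimates the dimension, whatever the bounded link. If $\lambda$ is small and exceeds a constant multiple of $\sqrt{p/N}$, every stationary point with penalized risk $O(\lambda)$ has the correct rank and estimates the central space at the rate $\sqrt{p/N}$.
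\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) replaces a $p$-dimensional predictor by $d$ linear combinations that carry its information about the response \cite{li1991,xia2002}. A neural network can estimate these combinations through a first layer with $d$ nodes and identity activation \cite{kapla2022}, and \cite{xu2024} proved that this is consistent when $d$ is known. For unknown $d$, Yang and Yang \cite{yang2024} train networks with different numbers of first-layer nodes and compare penalized validation errors in a golden ratio search. Their theory treats globally optimal fits with links in a Barron class, and extends to a practical dimension for models that hold only approximately. It gives no rate for the central space.

There are reasons to expect that training alone can find the dimension. Weight decay on a product of matrices amounts to a Schatten penalty on the product \cite{dai2021}. The cost of a very deep network approaches a notion of rank \cite{jacot2023a}, with a logarithmic correction \cite{jacot2023b}. The closest work is that of Parkinson, Ongie and Willett \cite{parkinson2023}, who add linear layers to a shallow ReLU network and bound the singular values, and hence an effective rank, of its minimum-cost interpolants. For normal predictors, \cite{mousavi2023} showed that online stochastic gradient descent with enough weight decay brings the weights near the central space. A derivative penalty is used for the same purpose in \cite{follain2023}. These results do not show that a network trained on noisy data has exactly the right rank. Such conclusions are known in linear models, where the trace norm selects the rank under a design condition \cite{bach2008}, and a bridge penalty with any fixed exponent below one selects variables consistently \cite{huang2008}.

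In this paper, we determine how many linear layers weight decay needs in order to return the structural dimension exactly. Theorem~\ref{th:upper} gives a sufficient depth, with no linearity or smoothness condition on the distribution of the predictors. Theorem~\ref{th:lower} shows that this depth is necessary in the worst case, including its leading constant. In particular, no fixed depth works uniformly as the decay tends to zero, contrary to what the linear theory suggests. Theorems~\ref{th:stationary} and \ref{th:rate} treat the single linear layer of \cite{yang2024}, with standard normal predictors and the probit activation. They concern stationary points and require no global optimization. Theorem~\ref{th:practical} shows that, at logarithmic depth, one nearly optimal fit balances approximation error and dimension as the criterion of \cite{yang2024} is designed to do. All proofs are in the Appendix.

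\section{Method}

\subsection{Preliminary}

Let $(X_i,Y_i)$, $i=1,\dots,N$, with $N\ge3$, be independent copies of $(X,Y)$, where $X\in\R^p$, $Y=f(X)+\varepsilon$, and $\varepsilon$ has mean zero and is independent of $X$. We write $\|\cdot\|$ for the $L_2$ norm under the law of $X$, and $|\cdot|$ for the Euclidean norm. The sample mean, norm and inner product are $E_N$, $\|\cdot\|_N$ and $\langle\cdot,\cdot\rangle_N$. For a subspace $S$ with orthogonal projection $P_S$, let
\[
f_S(X)=E\{f(X)\mid P_SX\},\qquad \delta(S)=\|f-f_S\|,\qquad d(\delta)=\min\{\dim S:\delta(S)\le\delta\}.
\]
Thus $d(0)$ is the structural dimension, and $d(\delta)$ is the $\delta$-approximation structural dimension of \cite{yang2024}.

The activation $\phi$ is either the ReLU or sigmoidal. By sigmoidal we mean bounded, nondecreasing, nonconstant and Lipschitz, with a derivative of bounded variation. Examples are $\tanh$ and the probit function, which is the standard normal distribution function. The network has $L\ge1$ linear layers $B_1,\dots,B_L\in\R^{p\times p}$ followed by $m$ nonlinear nodes:
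\begin{equation}
f_\theta(x)=\frac1m\sum_{j=1}^m a_j\,\phi(u_j^TB_L\cdots B_1x+b_j).
\end{equation}
It is trained with the objective
\begin{equation}\label{eq:J}
J_N(\theta)=\|Y-f_\theta\|_N^2+\lambda\|\theta\|^2,\qquad
\|\theta\|^2=\frac1m\sum_{j=1}^m(a_j^2+|u_j|^2+b_j^2)+\sum_{l=1}^L\|B_l\|_F^2 .
\end{equation}
For the ReLU, the factors $1/m$ can be absorbed in the parameters, and \eqref{eq:J} is ordinary weight decay. We call $\theta$ \emph{$\kappa$-optimal} if $J_N(\theta)\le\min J_N+\kappa\lambda$.

Throughout, $n=L+1$. Let $B_n$ be the $m\times p$ matrix with rows $u_j^T/\sqrt m$, and let $W=B_n\cdots B_1$. The rows of $W$ are $w_j^T/\sqrt m$, where $w_j=(B_L\cdots B_1)^Tu_j$. Its singular values are $s_1\ge s_2\ge\cdots$, and $W_k$ is its best approximation of rank at most $k$. The estimators are
\[
\hat d=\rank(W),\qquad \hat S=\text{the row space of }W .
\]
We also write $\|a\|_m^2=m^{-1}\sum_ja_j^2$, and similarly for $b$.

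\medskip
\noindent\textbf{Assumption 1:} $|f|\le K$, and the sub-Gaussian norms of $\varepsilon$ and of $v^TX$, $|v|=1$, are at most $K$.

\medskip
Unless stated otherwise, $C,C_1,C_2,\dots$ are constants, at least 1, that depend only on $K$ and $\phi$. The value of $C$ may change between occurrences.

\subsection{Approximation Bound}

For a probability measure $\rho$ on triples $(a,w,b)$, let
\begin{gather*}
f_\rho(x)=\int a\,\phi(w^Tx+b)\,d\rho,\qquad r(\rho)=\int(a^2+|w|^2+b^2)\,d\rho,\\
\mathcal C(\rho)=\int(a^2+b^2)\,d\rho+n\tr\Big\{\Big(\int ww^Td\rho\Big)^{1/n}\Big\}.
\end{gather*}
Let $\rho_\theta$ be the empirical measure of the nodes $(a_j,w_j,b_j)$. The first part of the next proposition is the known Schatten formula \cite{dai2021}. The second is the sampling argument of Maurey and Barron \cite{barron1993}, applied to the loss and the penalty together.

\begin{proposition}\label{pr:approx}
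\begin{enumerate}
\item Every $\theta$ satisfies
\[
\|\theta\|^2\ge\mathcal C(\rho_\theta)=\|a\|_m^2+\|b\|_m^2+n\sum_is_i^{2/n},
\]
with equality for some factorization of $W$. At a local minimizer or a stationary point of $J_N$, we have $B_1^TB_1=(W^TW)^{1/n}$. At such points, $\hat d$ and $\hat S$ are the rank and the row space of the first layer $B_1$.
\item For every $\rho$ with $r(\rho)<\infty$,
\[
\min J_N\le\|Y-f_\rho\|_N^2+\lambda\,\mathcal C(\rho)+\frac{C\{1+r(\rho)\}^2(1+\|E_NXX^T\|_\op)}{m}.
\]
\end{enumerate}
\end{proposition}

Let $\mathcal B_d(K)$ be the class of functions $f_\rho$ on $\R^d$ with $r(\rho)\le K$. For the ReLU, this is a ball in the Barron space of \cite{e2022}. On bounded domains, that space contains the functions with an integrable Fourier transform of finite second absolute moment \cite{klusowski2018}. It differs from the first-moment Fourier class used in \cite{yang2024}.

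\medskip
\noindent\textbf{Assumption 2:} For some $d\ge1$, there are $g\in\mathcal B_d(K)$ and $\beta\in\R^{p\times d}$ with orthonormal columns such that $\|f-g(\beta^T\cdot)\|\le\delta_N$.

\smallskip
\noindent\textbf{Assumption 3:} There is $c_N\in(0,1]$ such that $\delta(S)\ge c_N$ whenever $\dim S<d$.

\medskip
If $\delta_N<c_N$, these assumptions give $d=d(\delta_N)$. The exact model has $\delta_N=0$.

\subsection{Error Bound for the Trained Network}

We require the decay to dominate the approximation and estimation errors:
\begin{equation}\label{eq:tune}
\max\Big\{\frac1m,\ \frac{mpn\log N}{N}\Big\}\le\lambda\le\frac1n .
\end{equation}
This permits $\lambda$ of order $(pn\log N/N)^{1/2}$. Let $\bar f_\theta$ denote $f_\theta$ truncated at $\pm(K+1)$.

\begin{proposition}\label{pr:error}
Suppose that Assumptions 1 and 2 and \eqref{eq:tune} hold, and let $0\le\kappa\le n$. With probability at least $1-C/N$, every $\kappa$-optimal $\theta$ satisfies
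\begin{gather}
\frac{\|f_\theta-f\|_N^2}{2\lambda}+\|\theta\|^2\le nd+\kappa+C\Big(1+\frac{\delta_N^2}{\lambda}\Big),\label{eq:basic}\\
\delta(\hat S)^2\le\|\bar f_\theta-f\|^2\le C\big(\|f_\theta-f\|_N^2+\lambda\big).\label{eq:pop}
\end{gather}
There is a constant $C_1$ such that, if Assumption 3 also holds and
\begin{equation}\label{eq:sep}
\delta_N^2\le\lambda,\qquad C_1nd\lambda\le c_N^2,
\end{equation}
then on the same event $\hat d\ge d$ and
\begin{equation}\label{eq:budget}
\frac{\|f_\theta-f\|_N^2}{\lambda}+\|a\|_m^2+\|b\|_m^2+\log^+s_1+n\sum_{i>d}s_i^{2/n}\le C\Lambda,
\qquad \Lambda=\kappa+d\log\frac{ed}{c_N}.
\end{equation}
\end{proposition}

\noindent\textit{Remark.} The term $nd$ in \eqref{eq:basic} is absent from \eqref{eq:budget}, because it is spent on the $d$ necessary directions. This uses $ns^{2/n}\ge n+2\log s$, in the spirit of the large-depth expansion in \cite{jacot2023b}.

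\subsection{Structural Dimension Analysis}

By \eqref{eq:budget}, the superfluous singular values are at most $(C\Lambda/n)^{n/2}$. On the other hand, a concave penalty keeps the nonzero entries of a local minimizer away from zero, an idea known from sparse regression \cite{chen2010}. The two bounds become incompatible at the following depth.

\begin{theorem}\label{th:upper}
Suppose that Assumptions 1--3, \eqref{eq:tune} and \eqref{eq:sep} hold. Let $\kappa\ge0$, and let $\Lambda$ be as in \eqref{eq:budget}. There is a constant $C_2$ such that, if
\begin{equation}\label{eq:deep}
n\log\frac{n}{C_2\Lambda}\ge\log\frac1\lambda,
\end{equation}
then with probability at least $1-C/N$, every $\kappa$-optimal local minimizer of $J_N$ satisfies
\[
\hat d=d,\qquad \delta(\hat S)^2\le\|\bar f_\theta-f\|^2\le C\Lambda\lambda .
\]
\end{theorem}

The next theorem gives a matching obstruction. Let $\gamma$ be the standard normal density on $\R^p$.

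\begin{theorem}\label{th:lower}
Fix $\phi$, integers $1\le d<p$, and $0<\eta\le1/2$. There are constants $K$, $c$ and $C_3$, depending only on these, with the following property. Suppose that \eqref{eq:tune} holds, that $m\lambda\ge C_3$, and that
\begin{equation}\label{eq:shallow}
n\log(C_3n)\le\log\frac1\lambda .
\end{equation}
Then there is a model, depending on $\lambda$, such that:
\begin{enumerate}
\item Assumptions 1--3 hold with $\delta_N=0$ and $c_N=c$, the error is standard normal, and the density of $X$ lies between $(1-\eta)\gamma$ and $(1+\eta)\gamma$.
\item With probability at least $1-C_3N^{-1/4}$, every $C_3^{-1}$-optimal $\theta$, and in particular every global minimizer, has $\hat d>d$.
\end{enumerate}
\end{theorem}

\noindent\textit{Remark.} The link in Theorem~\ref{th:lower} has a rapid oscillation of amplitude $\sqrt\lambda$, which is too expensive for the network to represent. The conditional law of an irrelevant predictor oscillates in phase with it. Using that predictor as a proxy lowers the loss by an amount of order $\lambda$, while the extra singular value costs only of order $\lambda\cdot n\lambda^{1/n}$. The theorem concerns the exact rank and does not rule out estimators that threshold singular values.

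When $\Lambda$ is bounded, the boundaries in \eqref{eq:deep} and \eqref{eq:shallow} both have the form $n\log n=\log(1/\lambda)+O(n)$. Solving for $n$ gives the critical depth.

\begin{corollary}\label{co:critical}
Fix $1\le d<p$, $K$, $c$ and $\kappa$. Let $\mathcal M$ be the set of models that satisfy Assumptions 1--3 with $\delta_N=0$ and $c_N=c$. Let $N\to\infty$ under \eqref{eq:tune}, with $m\lambda\to\infty$ and $n\lambda\to0$, and put
\[
L^*=\frac{\log(1/\lambda)}{\log\log(1/\lambda)} .
\]
\begin{enumerate}
\item If $\liminf L/L^*>1$, then all $\kappa$-optimal local minimizers have $\hat d=d$ with probability tending to 1, uniformly over $\mathcal M$.
\item If $\limsup L/L^*<1$, and $K$ and $1/c$ are large enough, then along a sequence of models in $\mathcal M$, all global minimizers have $\hat d>d$ with probability tending to 1.
\end{enumerate}
\end{corollary}

For example, if $m=\lceil\sqrt N\rceil$ and $\lambda=N^{-1/2}\log^3N$, then $L^*\sim\log N/(2\log\log N)$.

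\subsection{Algorithm and Stationary Points}

Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[h]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Weight decay-based SDR}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Training data, $\lambda$, $m$, $L$
\ENSURE $\hat d$, $\hat S$, $f_{\hat\theta}$
\STATE Train one network on the objective \eqref{eq:J} until convergence, giving $\hat\theta$
\STATE Let $\hat d$ and $\hat S$ be the rank and the row space of its first layer
\RETURN $\hat d$, $\hat S$, $f_{\hat\theta}$
\end{algorithmic}
\end{algorithm}

Theorem~\ref{th:upper} requires the training to be nearly optimal. Less is needed in the following setting.

\medskip
\noindent\textbf{Assumption 4:} $X\sim N(0,I_p)$, $\phi$ is the probit function, $L=1$, and $N\ge p\log^2N$.

\medskip
Here $J_N$ is analytic and coercive, so gradient flow converges to a stationary point from every initialization by \L ojasiewicz's theorem \cite{loj1984}. The next result covers all of these limits and assumes no smoothness of $f$.

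\begin{theorem}\label{th:stationary}
Suppose that Assumptions 1 and 4 hold, and let $0<\alpha<1$. There is $C_4$, depending only on $K$ and $\alpha$, such that the following holds with probability at least $1-\alpha$. For every $m$, every $\lambda\in(0,1]$, every stationary point of $J_N$, and every subspace $S$,
\begin{equation}\label{eq:angle}
\|P_{\hat S}P_{S^\perp}\|_\op\le C_4\lambda^{-4}\big\{\delta(S)+\sqrt{p/N}\big\}.
\end{equation}
If the right side is less than 1, then $\hat d\le\dim S$. In particular, if $N>C_4^2\,p\,\lambda^{-8}$, no stationary point overestimates the structural dimension.
\end{theorem}

As in \cite{mousavi2023}, the proof applies Stein's identity in the irrelevant directions, which produces a curvature term of unknown sign. The probit identity $\phi''(z)=-z\phi'(z)$ lets us determine this sign from stationarity.

There are always stationary points with $W=0$, so some quality of fit is needed to exclude underestimation. With it, the decay can be as small as a multiple of $\sqrt{p/N}$.

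\begin{theorem}\label{th:rate}
Suppose that Assumptions 1, 3 and 4 hold with $d\ge1$ and $c_N=c$. Let $S$ have dimension $d$ and $\delta(S)\le\delta_N$, and let $R\ge1$ and $0<\alpha<1$. There is $C_5$, depending only on $K,c,R$ and $\alpha$, with the following property. If
\[
C_5\big(\delta_N+\sqrt{p/N}\big)\le\lambda\le1/C_5,
\]
then with probability at least $1-\alpha$, every stationary point with $\|f_\theta-f\|^2+\lambda\|\theta\|^2\le R\lambda$ satisfies
\[
\hat d=d,\qquad \|P_{\hat S}-P_S\|_F\le C_5\big(\delta_N+\sqrt{p/N}\big).
\]
\end{theorem}

\noindent\textit{Remark.} In the exact model this is the parametric rate, with no shrinkage term in $\lambda$. If Assumption 2, \eqref{eq:tune} and \eqref{eq:sep} also hold, then global minimizers meet the condition on $\theta$ with high probability, for a constant $R=R(K,c,d)$. This follows from Proposition~\ref{pr:error}, since $|f_\theta|\le\|a\|_m$ is bounded, and so $|f_\theta-f|$ is at most a constant times $|\bar f_\theta-f|$.

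\subsection{Practical Dimension Reduction}

Theorem~\ref{th:upper} allows $\delta_N>0$ and $c_N\to0$. For fixed $d$ and $p$, take $n$ to be a large multiple of $\log N$, $\lambda$ a large multiple of $\delta_N^2+N^{-1/2}\log N$, and $m=\lceil1/\lambda\rceil$. A global minimizer then recovers $d(\delta_N)$ with probability tending to 1 whenever
\[
c_N^2\gg\delta_N^2\log N+N^{-1/2}\log^2N .
\]
Up to logarithmic factors, this is the separation required by the search in \cite{yang2024}. Without any separation, we have the following bound.

\begin{theorem}\label{th:practical}
Suppose that Assumptions 1 and 2 and \eqref{eq:tune} hold, and that $n\ge4+\log(1/\lambda)$. With probability at least $1-C/N$, every $n$-optimal local minimizer satisfies
\[
\delta(\hat S)^2+n\lambda\,\hat d\le C\,(\delta_N^2+n\lambda\,d).
\]
\end{theorem}

The training does not use $(d,\delta_N)$, so the bound applies to the best pair allowed by Assumption 2. Thus $n\lambda$ plays the role of the penalty per dimension in \cite{yang2024}. For normal predictors, Theorem~\ref{th:stationary} and the inequality $\delta(\hat S)\le\|f_\theta-f\|$ place every stationary point between two practical dimensions.

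\begin{corollary}
On the event of Theorem~\ref{th:stationary}, if $N>4C_4^2\,p\,\lambda^{-8}$, every stationary point satisfies
\[
d\big(\|f_\theta-f\|\big)\le\hat d\le d\big(\lambda^4/(2C_4)\big).
\]
\end{corollary}

\section{Conclusion}

Under the stated conditions, the structural dimension can be read from the first layer of a single network trained with weight decay. Over sub-Gaussian predictors and Barron-type links, the number of linear layers needed for this is asymptotically $\log(1/\lambda)/\log\log(1/\lambda)$. For standard normal predictors and the probit activation, one layer suffices, and overestimation is excluded at every stationary point once $N$ is a large multiple of $p\lambda^{-8}$.

The study is theoretical and includes no simulations. We have not shown that gradient methods reach the well-fitting points of Theorems~\ref{th:upper}, \ref{th:rate} and \ref{th:practical}, and gradient flow generally attains an exact low rank only in the limit. The exponent 4 in \eqref{eq:angle} has not been optimized. The depth needed for a fixed non-normal design, such as the uniform distribution on a cube, remains open.

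\section{Appendix}

We use standard concentration, symmetrization and covering bounds, all of which can be found in \cite{vershynin2018}. A half-space is a set $\{x:w^Tx+b>0\}$, where $w=0$ is allowed. For both types of activation, a version of the derivative is
\begin{equation}\label{eq:bv}
\phi'(z)=\int1(z>t)\,\nu(dt)
\end{equation}
for a finite signed measure $\nu$.

\subsection{Proof of Proposition~\ref{pr:approx}}

\begin{proof}
1. Let $A$ be symmetric. Replacing $(B_{l+1},B_l)$ by $(B_{l+1}e^{-tA},e^{tA}B_l)$ leaves $W$ and $f_\theta$ unchanged. At $t=0$ it changes $\|\theta\|^2$ at the rate $2\tr\{A(B_lB_l^T-B_{l+1}^TB_{l+1})\}$. Hence $B_lB_l^T=B_{l+1}^TB_{l+1}$ for all $l\le L$ at a local minimizer, at a stationary point, and at a factorization of $W$ of least norm. These identities give $W^TW=(B_1^TB_1)^n$ and $\|B_l\|_F^2=\sum_is_i^{2/n}$ for all $l\le n$, which proves the claims.

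2. For the ReLU we first normalize $\rho$, assuming $r(\rho)>0$. With $\ell^2=a^2+|w|^2+b^2$, reweight $\rho$ by $\ell^2/r(\rho)$ and multiply $(a,w,b)$ by $r(\rho)^{1/2}/\ell$. This preserves $f_\rho$ and all second moments, and makes $\ell^2=r(\rho)$ almost surely. For either type of activation we then have
\[
V:=\int a^2\|\phi(w^T\cdot+b)\|_N^2\,d\rho\le C\{1+r(\rho)\}^2(1+\|E_NXX^T\|_\op).
\]
Draw $m$ nodes independently from $\rho$, and let $\theta$ use a factorization of least norm. The mean of $\|Y-f_\theta\|_N^2$ over the draws is at most $\|Y-f_\rho\|_N^2+V/m$. Since $M\mapsto\tr M^{1/n}$ is concave on positive semidefinite matrices, the mean of $\|\theta\|^2=\mathcal C(\rho_\theta)$ is at most $\mathcal C(\rho)$. The minimum of $J_N$ is at most its mean.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:error}}

Let $f^*=g(\beta^T\cdot)$ and $\mathcal F=\{f_\theta:\|\theta\|\le N\}$. Condition \eqref{eq:tune} implies $m,p,n\le N$ and $\lambda^2\ge(\log N)/N$. We may assume that $N$ exceeds a large constant, since otherwise the probability bound is empty.

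\begin{lemma}\label{le:events}
Under Assumptions 1 and 2 and \eqref{eq:tune}, the following hold together with probability at least $1-C/N$.
\begin{enumerate}
\item $\|E_NXX^T\|_\op+\|\varepsilon\|_N+\|Y\|_N\le C$ and $\max_i|X_i|\le N$.
\item $2|\langle\varepsilon,h-f\rangle_N|\le\frac12\|h-f\|_N^2+C\lambda$ for all $h\in\mathcal F\cup\{f^*\}$.
\item $\|\bar h-f\|^2\le C(\|h-f\|_N^2+\lambda)$ for all $h\in\mathcal F$.
\item $\|f^*-f\|_N^2\le2\delta_N^2+C\lambda$.
\item $|E_N\{\varepsilon1_T(X)X\}|\le C\sqrt\lambda$ for all half-spaces $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from Bernstein's inequality over a net of the sphere, and from $\Pr(|X|>N)\le E|X|^4/N^4\le C/N^2$.

A function in $\mathcal F$ is determined by the $m(p+2)$ coordinates of the $(a_j,w_j,b_j)$, each at most $N^{n+1}$ in absolute value. On $\{|x|\le N\}$ it is $N^{Cn}$-Lipschitz in them. So $\mathcal F$ has a deterministic $N^{-1}$-net in the supremum norm on this ball, of size at most $\exp(Cmpn\log N)\le\exp(CN\lambda)$. For a fixed function $h$, each of the inequalities
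\[
|\langle\varepsilon,h-f\rangle_N|\le C\|h-f\|_N\sqrt{t/N},\qquad
\|\bar h-f\|^2\le2\|\bar h-f\|_N^2+Ct/N
\]
fails with probability at most $2e^{-t}$. The first is the sub-Gaussian tail bound given the predictors, and the second is Bernstein's inequality for a bounded nonnegative variable. Take $t$ to be a large multiple of $N\lambda\ge\log N$ and apply a union bound. Moving from the net to $\mathcal F$ changes each norm and inner product by at most $C/N$. This proves parts 2 and 3.

By Minkowski's inequality, $f^*(X)$ has sub-Gaussian norm at most $C\int|a|(1+|w|+|b|)\,d\rho\le C$, where $\rho$ represents $g$. So $(f^*-f)^2\le C\log N$ at all sample points with probability at least $1-C/N$. Bernstein's inequality for the truncated variable gives $\|f^*-f\|_N^2\le2\delta_N^2+C(\log^2N)/N$, which implies part 4.

For part 5, condition on predictors that satisfy part 1. Half-spaces cut out at most $(N+1)^{p+1}$ subsets of the sample. A union bound over these subsets and a $1/2$-net of the sphere gives the bound $C(p\log N/N)^{1/2}\le C\sqrt\lambda$.
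\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:error}]
Work on the event of Lemma~\ref{le:events}. A $\kappa$-optimal $\theta$ has
\begin{equation}\label{eq:crude}
J_N(\theta)\le J_N(0)+n\lambda\le C,
\end{equation}
so $f_\theta\in\mathcal F$. Part 3 gives \eqref{eq:pop}, because $\bar f_\theta$ is a function of $P_{\hat S}x$.

The function $f^*$ is represented by a measure $\rho$ with $r(\rho)\le K$ for which $\int ww^Td\rho$ has rank at most $d$. Applying $n\mu^{1/n}\le n+\mu$ to its eigenvalues gives $\mathcal C(\rho)\le nd+K$. Proposition~\ref{pr:approx} and parts 1, 2 and 4 therefore give
\[
\min J_N-\|\varepsilon\|_N^2\le nd\lambda+C(\lambda+\delta_N^2).
\]
Part 2 also gives $J_N(\theta)-\|\varepsilon\|_N^2\ge\frac12\|f_\theta-f\|_N^2+\lambda\|\theta\|^2-C\lambda$. This proves \eqref{eq:basic}.

Now assume \eqref{eq:sep}. By \eqref{eq:basic} and \eqref{eq:pop}, we have $\sum_is_i^{2/n}\le Cd$ and $\|\bar f_\theta-f\|^2\le Cnd\lambda\le c_N^2/4$, if $C_1$ is large. Replacing $W$ by $W_{d-1}$ produces a function of fewer than $d$ linear combinations. It moves $\bar f_\theta$ by at most $C\|a\|_m\|W-W_{d-1}\|_F$ in $L_2$. Assumption 3 thus gives
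\[
c_N^2\le C\|a\|_m^2\sum_{i\ge d}s_i^2 .
\]
If $s_d\le1$, the sum is at most $s_d^{2-2/n}\sum_is_i^{2/n}\le Cds_d$, since $n\ge2$. In every case $s_d>0$ and
\[
\log^+(1/s_d)\le\log(Cd/c_N^2)+\log(1+\|a\|_m^2).
\]
From $ns^{2/n}\ge n+2\log s$ and $2d\log(1+t)\le(1+t)/2+2d\log(4d)$ we obtain
\begin{align*}
n\sum_{i\le d}s_i^{2/n}&\ge nd+2\log^+s_1-2d\log^+(1/s_d)\\
&\ge nd+2\log^+s_1-\tfrac12\|a\|_m^2-Cd\log(ed/c_N).
\end{align*}
Inserting this and part 1 of Proposition~\ref{pr:approx} in \eqref{eq:basic} proves \eqref{eq:budget}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

\begin{lemma}\label{le:gap}
On the event of Lemma~\ref{le:events}, every positive singular value $s$ of $W$ at a local minimizer satisfies
\[
\lambda\le C\|a\|_m\big(\|f_\theta-f\|_N+\sqrt\lambda\big)s^{1-2/n}.
\]
\end{lemma}

\begin{proof}
Let $v$ be a unit right singular vector for $s$, and replace $B_1$ by $B_1(I-tvv^T)$ with $t>0$. By Proposition~\ref{pr:approx}, $|B_1v|^2=s^{2/n}$, so the penalty falls by $\lambda(2t-t^2)s^{2/n}$. With $w_j(t)=w_j-t(v^Tw_j)v$, the function changes by
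\[
\Delta_t(x)=-\frac tm\sum_ja_j(v^Tw_j)(v^Tx)\int_0^1\phi'\{w_j(qt)^Tx+b_j\}\,dq .
\]
We have $m^{-1}\sum_j|a_j||v^Tw_j|\le\|a\|_ms$. Hence \eqref{eq:bv} and parts 1 and 5 of Lemma~\ref{le:events} give
\[
\|\Delta_t\|_N\le Ct\|a\|_ms,\qquad|\langle\varepsilon,\Delta_t\rangle_N|\le Ct\|a\|_ms\sqrt\lambda .
\]
So the loss rises by at most $Ct\|a\|_ms(\|f_\theta-f\|_N+\sqrt\lambda)+O(t^2)$. Use local minimality and let $t\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Condition \eqref{eq:deep} implies $\kappa\le n$. Proposition~\ref{pr:error} gives the risk bound and $\hat d\ge d$. Suppose that $s=s_{d+1}>0$. By \eqref{eq:budget} and Lemma~\ref{le:gap}, there is one constant $C$ for which $s^{2/n}\le C\Lambda/n$ and $\sqrt\lambda\le C\Lambda s^{1-2/n}$. Therefore
\[
\lambda\le(C\Lambda)^2(C\Lambda/n)^{n-2}=n^2(C\Lambda/n)^n\le(4C\Lambda/n)^n .
\]
This contradicts \eqref{eq:deep} when $C_2>4C$.
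\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

The following lemma is also used for Theorems~\ref{th:stationary} and \ref{th:rate}. Let $\tilde X=(1,X^T)^T$.

\begin{lemma}\label{le:vc}
Let $X$ satisfy Assumption 1, let $\xi$ be a function of $(X,Y)$ with sub-Gaussian norm at most $C$, and let $N\ge p\log^2N$. Then, with the supremum taken over half-spaces,
\[
E\sup_{T,T'}\big|(E_N-E)\{\xi\,1_{T\cap T'}(X)\tilde X\}\big|\le C\sqrt{p/N}.
\]
\end{lemma}

\begin{proof}
Let $Z=\xi\tilde X$ and $\hat r^2=\|E_NZZ^T\|_\op$. Split $Z$ according to whether $|\xi|\le C\sqrt{\log N}$. The first part has a bounded second moment matrix and sub-Gaussian norm at most $C\sqrt{\log N}$. It contributes at most $C+C\sqrt{p/N}\log N$ to $E\hat r^2$. The second part contributes at most its expected squared length, which is at most $Cp/N$. Thus $E\hat r^2\le C$.

Consider the functions $1_{T\cap T'}(X)v^TZ$, $|v|\le1$, in the sample norm. Take a $t$-net of the vectors $v$. For each vector in it, cover the sets $T\cap T'$, which have VC dimension at most $Cp$, under the sample measure weighted by $(v^TZ)^2$. This gives a $2t\hat r$-net of size at most $(C/t)^{Cp}$. Symmetrization and Dudley's inequality give the bound $CE\hat r\sqrt{p/N}$.
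\end{proof}

We also use a mixing construction. Given $\rho_0$, $\rho_1$, $q\in(0,1)$ and $t>0$, multiply the outer weights $a$ of $\rho_0$ by $1/(1-q)$ and those of $\rho_1$ by $t/q$. Mix the two resulting measures with probabilities $1-q$ and $q$. The mixture, denoted by $\mathrm{mix}(\rho_0,\rho_1;q,t)$, represents $f_{\rho_0}+tf_{\rho_1}$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In this proof, $C$ depends on $\phi,d,p,\eta$, but not on the frequency $\omega$ introduced below. By taking $C_3$ large, we may assume that $n\lambda$ is as small as needed, and hence that $N\ge\lambda^{-2}$ is large.

\textit{Step 1: the model.} If $\phi$ is sigmoidal, let $\sigma=\phi/\{\phi(\infty)-\phi(-\infty)\}$. For the ReLU, let $\sigma(t)=\phi(t+1)-\phi(t)$. In both cases $\sigma$ is bounded and $\sigma'$ is a probability density. Choose $b_0$ so that $\sigma'(\cdot+b_0)$ is not almost everywhere constant on $(-1/2,1/2)$, and put
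\[
f_0(x)=\sum_{i=1}^d\sigma(x_i+b_0),\qquad Q=(-1/2,1/2)^p .
\]
The functions $\partial_if_0$, $i\le d$, are linearly independent on $Q$. So there are $h_1,\dots,h_d\in C_c^\infty(Q)$ with $\int h_j\,\partial_if_0=1(i=j)$. Choose a nonzero $h_{d+1}\in C_c^\infty(Q)$ that is odd in $x_{d+1}$, scaled so that $\chi=\partial_{d+1}h_{d+1}$ satisfies $|\chi|\le\eta\gamma$. For $F\in L_2(Q)$ define
\[
M(F)=\Big(-\int F\,\partial_ih_j\Big)_{i,j\le d+1}.
\]
Then $M(f_0)=\mathrm{diag}(1,\dots,1,0)$. If $F$ is constant along a vector $v$ in the span of the first $d+1$ coordinates, then $v^TM(F)=0$.

For a positive integer multiple $\omega$ of $\pi$ and a constant $R_0\ge1$, let
\[
o(t)=\int_{-1}^1\omega\cos(\omega y)\,\sigma\{R_0\omega(t-y)\}\,dy .
\]
Integration by parts gives $o(t)=E[\sin(\omega t-Z/R_0)1\{|t-Z/(R_0\omega)|\le1\}]$, where $Z$ has density $\sigma'$. Thus $|o|\le1$, and $|o(t)-\sin\omega t|\le E\min(2,4|Z|/R_0)$ for $|t|\le1/2$. Fix $R_0$ so that this bound is at most $1/8$. Take standard normal errors and
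\[
f(x)=f_0(x)+\sqrt\lambda\,o(x_1),\qquad\text{density of }X=\gamma(x)+\sin(\omega x_1)\chi(x).
\]
This is a density because $\int\chi\,dx_{d+1}=0$, and it lies between $(1\pm\eta)\gamma$.

A function $F$ of fewer than $d$ linear combinations is constant along some unit vector $v$ in the span of the first $d$ coordinates. Then $1=|v^TM(f_0-F)|\le C\|f_0-F\|$. So Assumption 3 holds with a constant $c$ when $\lambda$ is small. Assumptions 1 and 2 hold with the link of $f_0$, with $\delta_N=\sqrt\lambda$, and with a constant $K_0$. Neither $c$ nor $K_0$ depends on $\omega$.

\textit{Step 2: the residual of a network of rank at most $d$.} Apply Proposition~\ref{pr:error} with these constants. On its event, let $\theta$ be any $1$-optimal network with $\hat d\le d$. Then
\begin{equation}\label{eq:lowrank}
r(\rho_\theta)\le C,\qquad\|f_\theta-f\|_N+\|\bar f_\theta-f\|\le C\sqrt\lambda .
\end{equation}
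On $Q$ we have $|f_\theta|\le C$, and hence $|f_\theta-f|\le C|\bar f_\theta-f|$. So all entries of $M(f_\theta)-M(f_0)$ are at most $C\sqrt\lambda$ in absolute value. The matrix $M(f_\theta)$ is singular because $\hat d\le d$. The Schur complement of its leading $d\times d$ block therefore vanishes, and its last diagonal entry is at most $C\lambda$ in absolute value. That is,
\begin{equation}\label{eq:t1}
\Big|\int(f_0-f_\theta)\chi\Big|\le C\lambda .
\end{equation}
Put $h=\chi/\gamma$ and $\iota=\int\chi h>0$. Since $\int o(x_1)\chi=0$,
\begin{equation}\label{eq:three}
E\{(f-f_\theta)h\}=\int(f_0-f_\theta)\chi+\int(f_0-f_\theta)\chi h\sin(\omega x_1)+\sqrt\lambda\int o(x_1)\sin(\omega x_1)\chi h .
\end{equation}
By \eqref{eq:bv} and \eqref{eq:lowrank}, the derivative of $(f_0-f_\theta)\chi h$ in $x_1$ has total variation at most $C$ on every line parallel to the first axis. Two integrations by parts bound the second integral by $C_0/\omega^2$, where $C_0$ does not depend on $\omega$. Put $A=16C_0/\iota$, and now choose $\omega$ so that
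\[
A\le\omega^2\sqrt\lambda\le4A,
\]
which is possible for small $\lambda$. The second integral is then at most $\iota\sqrt\lambda/16$ in absolute value. The third integral is at least $\int\{\sin^2(\omega x_1)-1/8\}\chi h$, which is at least $\iota/4$ for small $\lambda$ by the Riemann--Lebesgue lemma. With \eqref{eq:t1}, this gives
\begin{equation}\label{eq:corr}
E\{(f-f_\theta)h\}\ge\iota\sqrt\lambda/8 .
\end{equation}

This choice of $\omega$ also puts the exact link in a fixed Barron class. The function $o(x_1)$ is represented by a measure $\rho_1$ whose parameters are at most $C\omega$. If $\rho_0$ represents $f_0$, then $\mathrm{mix}(\rho_0,\rho_1;\sqrt\lambda,\sqrt\lambda)$ represents $f$, uses only the first $d$ coordinates, and has $r\le C(1+\omega^2\sqrt\lambda)\le C(1+4A)$. This proves part 1 of the theorem, with a constant $K\ge K_0$.

\textit{Step 3: passing to the sample.} Finite networks with a bounded nonconstant activation are dense in $L_2$ of any finite measure \cite{hornik1991}. Fix a finite $\sigma$-network $\tilde h$ close to $h$ in $L_2(\gamma)$. It is bounded, and is also a finite $\phi$-network, represented by a fixed measure $\tilde\rho$. We have
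\[
\langle Y-f_\theta,\tilde h\rangle_N\ge E\{(f-f_\theta)h\}-|(E_N-E)\{(f-f_\theta)h\}|-|\langle\varepsilon,\tilde h\rangle_N|-\|f-f_\theta\|_N\|h-\tilde h\|_N .
\]
A sigmoidal node is a mixture of half-space indicators, and a ReLU node is such an indicator times an affine function. By Lemma~\ref{le:vc} and Markov's inequality, the second and third terms total at most $\iota\sqrt\lambda/32$, uniformly over $r(\rho_\theta)\le C$, except with probability $C(N\lambda)^{-1/2}\le CN^{-1/4}$. If $\tilde h$ is chosen close enough to $h$, then \eqref{eq:lowrank} and Chebyshev's inequality bound the last term by $\iota\sqrt\lambda/32$, except with probability $C/N$. Hence, by \eqref{eq:corr}, all the networks of Step 2 satisfy
\[
\langle Y-f_\theta,\tilde h\rangle_N\ge\iota\sqrt\lambda/16 .
\]

\textit{Step 4: improving the objective.} For $0<\tau\le1$, let $\rho=\mathrm{mix}(\rho_\theta,\tilde\rho;\lambda,\tau\sqrt\lambda)$, so that $f_\rho=f_\theta+\tau\sqrt\lambda\,\tilde h$. Then $r(\rho)\le C$ and
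\[
\int(a^2+b^2)\,d\rho\le\|a\|_m^2+\|b\|_m^2+C(\lambda+\tau^2),\qquad\int ww^Td\rho\preceq W^TW+C\lambda I .
\]
Monotonicity of eigenvalues and subadditivity of $t^{1/n}$ give $\mathcal C(\rho)\le\|\theta\|^2+C(\lambda+\tau^2+n\lambda^{1/n})$. By Proposition~\ref{pr:approx},
\[
\min J_N\le J_N(\theta)-\frac{\iota\tau\lambda}{8}+C\lambda\Big(\tau^2+\lambda+n\lambda^{1/n}+\frac1{m\lambda}\Big).
\]
Fix $\tau$ with $C\tau\le\iota/32$. By \eqref{eq:shallow} and $m\lambda\ge C_3$, each of the last three terms in parentheses is at most $1/C_3$. For large $C_3$ we obtain $J_N(\theta)-\min J_N\ge\iota\tau\lambda/16>\lambda/C_3$. So no network with $\hat d\le d$ is $C_3^{-1}$-optimal.
\end{proof}

\subsection{Proof of Theorem~\ref{th:stationary}}

Here $C$ may depend on $\alpha$. By Lemma~\ref{le:vc} and Markov's inequality, there is an event of probability at least $1-\alpha$ on which $\|Y\|_N\le C$ and the supremum in that lemma is at most $C\sqrt{p/N}$ for $\xi=1$ and for $\xi=Y$. We work on this event, which does not depend on $m$, $\lambda$, $\theta$ or $S$.

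Write $z_j=w_j^TX+b_j$, $P_\perp=P_{S^\perp}$, and $\zeta_0=\delta(S)+\sqrt{p/N}$. Each of $\phi,\phi',\phi''$ has the form \eqref{eq:bv}. Hence, for $k=0,1,2$ and all $j$,
\begin{equation}\label{eq:unif}
\big|E_N\{(Y-f_\theta)\phi^{(k)}(z_j)\tilde X\}-E\{(f_S-f_\theta)\phi^{(k)}(z_j)\tilde X\}\big|\le\zeta:=C(1+\|a\|_m)\zeta_0 ,
\end{equation}
where the Cauchy--Schwarz inequality is used to replace $f$ by $f_S$. Define
\begin{gather*}
\psi=m^{-1/2}\big(a_j\phi'(z_j)\big)_{j\le m},\qquad\Gamma=E\psi\psi^T,\qquad G=E_N\{(Y-f_\theta)\psi X^T\},\\
H=\mathrm{diag}(H_1,\dots,H_m),\qquad H_j=a_jE\{(f_\theta-f_S)\phi''(z_j)\}.
\end{gather*}
Then $\nabla f_\theta=W^T\psi$ and $\|\Gamma\|_\op\le\|a\|_m^2$. Split $H=H^+-H^-$ into its positive and negative parts, and put $A=\Gamma+H^+$.

At a stationary point, differentiating in $a_j$, and along a common rescaling of $(u_j,b_j)$, gives
\begin{equation}\label{eq:stat}
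\lambda a_j=E_N\{(Y-f_\theta)\phi(z_j)\},\qquad
\lambda(|u_j|^2+b_j^2)=a_jE_N\{(f_\theta-Y)\phi''(z_j)\}.
\end{equation}
The second equation uses $z\phi'(z)=-\phi''(z)$.

\begin{lemma}\label{le:stein}
At a stationary point with $\|a\|_m\zeta\le\lambda$,
\begin{gather}
\|A^{1/2}WP_\perp\|_F^2+\frac\lambda2\|B_1P_\perp\|_F^2\le\|a\|_m\zeta\,\|WP_\perp\|_F,\label{eq:trace}\\
\lambda\|P_{\hat S}P_\perp\|_F\le\|a\|_m\zeta+\|(\Gamma+H)WP_\perp\|_F.\label{eq:oper}
\end{gather}
\end{lemma}

\begin{proof}
Condition on $P_SX$ and apply Stein's identity to $P_\perp X$. Since $f_S$ does not depend on $P_\perp X$,
\[
a_jE\{(f_S-f_\theta)\phi'(z_j)P_\perp X\}=-a_jE\{\phi'(z_j)P_\perp\nabla f_\theta\}-H_jP_\perp w_j .
\]
Together with \eqref{eq:unif}, this gives
\begin{equation}\label{eq:G}
GP_\perp=-(\Gamma+H)WP_\perp+\Xi,\qquad\|\Xi\|_F\le\|a\|_m\zeta .
\end{equation}
Stationarity in $B_1$ reads $B_2^TG=\lambda B_1$. So $W^TG=\lambda D$, where $D=B_1^TB_1=(W^TW)^{1/2}$ by Proposition~\ref{pr:approx}. Write $W=OD$, where $O$ is a partial isometry with $O^TO=P_{\hat S}$. Then $O^TG=\lambda P_{\hat S}$, and \eqref{eq:G} gives \eqref{eq:oper}.

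Multiplying \eqref{eq:G} by $P_\perp W^T$ and taking traces gives
\[
\|A^{1/2}WP_\perp\|_F^2+\lambda\|B_1P_\perp\|_F^2\le\|a\|_m\zeta\|WP_\perp\|_F+\frac1m\sum_jH_j^-|P_\perp B_1^Tu_j|^2 .
\]
By \eqref{eq:unif} and \eqref{eq:stat}, $H_j\ge\lambda|u_j|^2-|a_j|\zeta$. It follows that
\begin{equation}\label{eq:neg}
H_j^-\le|a_j|\zeta,\qquad H_j^-|u_j|^2\le\frac{a_j^2\zeta^2}{4\lambda}.
\end{equation}
The last term of the trace inequality is therefore at most $\|a\|_m^2\zeta^2\|B_1P_\perp\|_F^2/(4\lambda)\le\lambda\|B_1P_\perp\|_F^2/4$. This proves \eqref{eq:trace}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stationary}]
The first equation in \eqref{eq:stat} gives $\langle Y-f_\theta,f_\theta\rangle_N=\lambda\|a\|_m^2$, and hence $\|Y-f_\theta\|_N^2+2\lambda\|a\|_m^2\le\|Y\|_N^2\le C$. Using both equations again, every stationary point satisfies
\[
\|a\|_m^2\le C\lambda^{-1},\qquad\max_j|a_j|\le C\lambda^{-1},\qquad\|B_2\|_F^2\le C\|a\|_m/\lambda\le C\lambda^{-3/2}.
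\]
We may assume $\zeta_0\le\lambda^4/C_4$, since otherwise \eqref{eq:angle} is trivial. For large $C_4$,
\[
\zeta\le C\zeta_0\lambda^{-1/2}\le1,\qquad\|a\|_m\zeta\le C\zeta_0/\lambda\le\lambda .
\]
So Lemma~\ref{le:stein} applies. Since $\|WP_\perp\|_F\le\|B_2\|_F\|B_1P_\perp\|_F$, inequality \eqref{eq:trace} gives
\[
\|WP_\perp\|_F\le\frac{2\|B_2\|_F^2\|a\|_m\zeta}{\lambda}\le C\zeta_0\lambda^{-7/2},\qquad\|A^{1/2}WP_\perp\|_F\le C\zeta_0\lambda^{-9/4}.
\]
By \eqref{eq:unif}, $|H_j|\le|a_j|(\|Y-f_\theta\|_N+\zeta)$, so $\|A\|_\op\le C/\lambda$. By \eqref{eq:neg}, $\|H^-\|_\op\le C\zeta_0\lambda^{-3/2}$. Substituting $\Gamma+H=A-H^-$ in \eqref{eq:oper} yields
\[
\lambda\|P_{\hat S}P_\perp\|_F\le C\big(\zeta_0\lambda^{-1}+\zeta_0\lambda^{-11/4}+\zeta_0^2\lambda^{-5}\big)\le C\zeta_0\lambda^{-3}.
\]
This proves \eqref{eq:angle}. Finally, $\|P_{\hat S}P_\perp\|_\op<1$ implies $\hat S\cap S^\perp=\{0\}$, and so $\hat d\le\dim S$.
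\end{proof}

\subsection{Proof of Theorem~\ref{th:rate}}

\begin{proof}
Keep the event and notation of the previous proof, and let $C$ also depend on $c$ and $R$. We have $\|a\|_m^2\le R$, $\|W\|_F\le R$, $\zeta\le C\zeta_0$ and $\zeta_0\le\lambda/C_5$. So Lemma~\ref{le:stein} applies for large $C_5$. Also $\|f_\theta-f_S\|\le C\sqrt\lambda$. By \eqref{eq:unif} and \eqref{eq:stat}, $|a_j|\le C/\sqrt\lambda$, and therefore
\begin{equation}\label{eq:H}
\|\Gamma+H\|_\op\le C .
\end{equation}

Let $v\in S$ be a unit vector. Averaging $f_S$ along $v$ gives $f_{S\cap v^\perp}$. The Gaussian Poincar\'e inequality along $v$ and Assumption 3 give
\begin{equation}\label{eq:ident}
|\Gamma^{1/2}Wv|=\|v^T\nabla f_\theta\|\ge\|f_S-f_{S\cap v^\perp}\|-\|f_\theta-f_S\|\ge c-\delta_N-C\sqrt\lambda\ge c/2 .
\end{equation}
In particular, $s_d\ge c/(2\sqrt R)$.

Put $y=\|\Gamma^{1/2}WP_\perp\|_F$ and $\tau=\|W-W_d\|_F$. We claim that
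\begin{equation}\label{eq:claim}
\|WP_\perp\|_F\le C(y+\tau).
\end{equation}
If $\tau>c/(4\sqrt R)$, this follows from $\|W\|_F\le R$. Otherwise \eqref{eq:ident} gives $|\Gamma^{1/2}W_dv|\ge c|v|/4$ for all $v\in S$. Then $W_d$ maps $S$ onto its range, so every $z$ in that range satisfies $|\Gamma^{1/2}z|\ge c|z|/(4R)$. Hence $\|W_dP_\perp\|_F\le C\|\Gamma^{1/2}W_dP_\perp\|_F\le C(y+\tau)$, which proves \eqref{eq:claim}.

Since $P_\perp$ has rank $p-d$, Ky Fan's inequality gives $\|B_1P_\perp\|_F^2=\tr(DP_\perp)\ge\sum_{i>d}s_i\ge\tau$. Now \eqref{eq:trace} and \eqref{eq:claim} give
\[
y^2+\lambda\tau/2\le C\zeta_0(y+\tau).
\]
For large $C_5$ we have $C\zeta_0\le\lambda/4$, so $y\le C\zeta_0$ and $\tau\le C\zeta_0^2/\lambda\le C\zeta_0$. Thus $\|WP_\perp\|_F\le C\zeta_0$. By \eqref{eq:oper} and \eqref{eq:H}, $\|P_{\hat S}P_\perp\|_F\le C\zeta_0/\lambda<1$. This gives $\hat d\le d$, and $s_d>0$ gives equality. Finally,
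\[
\|P_{\hat S}-P_S\|_F=\sqrt2\,\|P_{\hat S}P_\perp\|_F\le\sqrt2\,\|WP_\perp\|_F/s_d\le C\zeta_0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:practical}}

\begin{proof}
Work on the event of Lemma~\ref{le:events}. By \eqref{eq:crude}, $\|f_\theta-f\|_N\le C$ and $\|a\|_m\le C\lambda^{-1/2}$. Lemma~\ref{le:gap} shows that every positive singular value satisfies
\[
s^{2/n}\ge(\lambda^{3/2}/C)^{2/(n-2)}\ge e^{-3}/C,
\]
because $n-2\ge\max\{2,\log(1/\lambda)\}$. Hence $n\hat d\le Cn\sum_is_i^{2/n}\le C\|\theta\|^2$. The result follows from \eqref{eq:basic} and \eqref{eq:pop} with $\kappa=n$.
\end{proof}

\end{document}
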